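# Repricing from Sale Forecasts: Exact Revenue Guarantees for a Ticket in a Gradually Moving Market

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Resale platforms estimate the probability that a ticket eventually sells if it is held at a given price. We ask how much expected revenue the seller of one ticket can guarantee by repricing, if she sees a correct version of this curve each period but does not know how it will evolve. **Academic/practical relevance:** Alley et al. (2023) turn such curves into prices by assuming independent periods and modelling the market's evolution. We allow dependent demand and use no transition law. **Methodology:** We combine a pathwise inequality with an explicit worst-case market. The opening curve is a binary-choice model in log price with a strictly log-concave error density. Later curves must be at least as price sensitive, which is automatic if they keep this form. **Results:** If the latent index falls by at most $\delta$ per period, we find the maximin revenue exactly, for every $\delta>0$. A one-dimensional pricing rule attains it. It strictly exceeds the revenue of the best constant price, and knowing the law of the market would not raise it. The bound on falls requires review dates that accumulate at the event; a finite horizon or a larger fall costs an explicit penalty. Under the same bound, for a probit with a constant price coefficient, the rule earns at least a fraction $e^{-\delta^2/18}$ of the optimal dynamic revenue. **Managerial implications:** Under these assumptions, with a probit coefficient of $-2$ on log price and $\delta=1$, repricing adds more than 17% to the best constant-price revenue.

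Keywords: Dynamic Pricing, Revenue Management, Dependent Demand, Robust Optimization

## 1. Introduction

Alley et al. (2023) estimate a probit model for the probability that a listed ticket eventually sells. Its coefficients depend on the ticket, the state of the market and the time to the event. As these change, the seller receives a new *eventual-sale curve*.

Each curve describes what happens if the price is never changed again. We ask what the curves say about the value of changing it. Three features make this difficult:

- *Unknown timing* - A curve describes the highest valuation still to come, but not when that buyer will arrive.
- *Dependence* - News about a game affects today's buyers and all later ones together.
- *Unknown revisions* - A dynamic program needs the law of tomorrow's curve, which a classifier does not supply.

**Contributions:** Throughout, there is one ticket and the curves are true conditional probabilities.

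1. *An exact maximin theorem.* Suppose the opening curve is a strictly log-concave binary-choice model in log price, and later curves are at least as price sensitive.

   (a) We give a repricing rule and a revenue guarantee that allow dependent demand. The only loss term comes from periods in which the latent index falls by more than a chosen $\delta$ (Theorem 1).

   (b) Among markets with no such periods, the guarantee is the best possible, even for a seller who is told the law of the market (Theorem 2).

2. *Consequences for the probit.*

   (a) If the coefficient on log price is constant and no fall exceeds $\delta$, the rule earns at least a fraction $e^{-\delta^2/18}$ of the optimal dynamic revenue (Theorem 3).

   (b) For a probit in price levels, we give a rule whose guarantee is sharp up to a penalty cubic in the falls (Theorem 4).

**Managerial insights:** The rule solves the constant-price problem as if an unsold ticket recovered a fixed share of its list price, subject to a minimum probability of sale. For a probit with constant coefficient $\tau<0$ on log price and small moves, it reduces to holding the predicted probability of eventual sale at $\Phi(1/\tau)$.

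## 2. Literature review

### 2.1. Dynamic pricing with a demand model

Gallego and van Ryzin (1994) study the pricing of perishable stock under Poisson demand. McAfee and te Velde (2008) solve the constant-elasticity case. Their one-unit price is our $\delta=0$ price for the Gumbel link. Sweeting (2012) uses probit sale probabilities to study how ticket sellers reprice.

Ma et al. (2021) obtain half of the optimal revenue with a price calendar under independent, nonstationary demand. Jiang (2023) obtains the ratio $1/(1+L)$ in network revenue management with a known Markov chain, where each product uses at most $L$ resources. Chen and Farias (2013) are closest in aim. Their re-optimized prices perform provably well for a family of Gaussian market-size processes without specifying the process.

These results allow many units. We treat one unit and restrict the shape of the curves. In return, we need no model of the dynamics and obtain an exact maximin value.

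### 2.2. Robust selling

Kleer and van Leeuwaarden (2022) study stopping rules for independent offers with partly known distributions. Kleer and Noordenbos (2025) allow arbitrary correlation and assume that the law of the largest offer is known. In our problem, prices are posted before valuations are revealed, and the conditional law of the largest remaining valuation is updated each period.

We borrow two ideas from mathematical finance. The first is to prove a pathwise inequality and then take expectations (Hobson 1998, Acciaio et al. 2013). The second is to ask which dynamics are consistent with a parametric family of curves (Björk and Christensen 1999).

### 2.3. Comparison with Alley et al. (2023)

Alley et al. recover per-period sale probabilities from successive eventual-sale curves in their equation (18). They assume independent periods, model market features as random walks, and apply the one-half guarantee of Ma et al. We work directly with the eventual-sale curves. We do not address their estimation.

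## 3. Repricing from eventual-sale curves

A *market* consists of a filtration $(\mathcal F_t)_{t\ge0}$, with $\mathcal F_0$ trivial, and adapted variables $V_t\ge0$. Here $V_t$ is the highest valuation in period $t\ge 1$. Put $W_t=\sup_{s>t}V_s$. We require $\mathbb EW_0<\infty$ and $W_t\to0$ almost surely.

Periods may shrink and accumulate at the event. A finite horizon $H$ is the case $V_t=0$ for $t>H$.

At time $t$ the seller posts an $\mathcal F_t$-measurable price $p_t\ge0$. The ticket sells at that price in the first period with $V_{t+1}\ge p_t$. Let $U_t$ indicate that it is unsold after period $t$. Let $\mathrm{OPT}$ be the supremum of expected revenue for a seller who knows the law of the market.

The eventual-sale curve is $D_t=1-G_t$, where
$$G_t(p)=P(W_t<p\mid\mathcal F_t).$$
For every $\mathcal F_t$-measurable price $p$, the tower property gives
$$G_t(p)=\mathbb E\big[\mathbf 1\{V_{t+1}<p\}\,G_{t+1}(p)\mid\mathcal F_t\big].\tag{1}$$
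The market is *closed* at $t$ if $G_t(p)=1$ for all $p>0$.

**Assumption 1 (Link).** *The distribution function $F$ has a positive $C^1$ density $f$ on $\mathbb R$. The function $\lambda=-f'/f$ is strictly increasing, and $0<\sigma<\lambda(\infty)$.*

This covers the probit for all $\sigma>0$ and the logit for $0<\sigma<1$. Let $z_0$ solve $\lambda(z_0)=\sigma$. Define the *score* $Z_t(p)=F^{-1}(G_t(p))\in[-\infty,\infty]$. A rise in the score is a fall in the latent index of sale.

**Assumption 2 (Curves).**

*(a) (Opening curve) $Z_0(p)=(\log p-\mu_0)/\sigma$.*

*(b) (Sensitivity) Almost surely, $Z_t(p')\ge Z_t(p)+\sigma^{-1}\log(p'/p)$ for all $t$ and all $0<p\le p'$.*

In the model of Alley et al. with log price as the treatment (their footnote 3), setting the price to $p$ gives sale probability $\Phi(g(X)+\tau(X)\log p)$. Thus $\sigma=-1/\tau(X)$ and $\mu_0=\sigma g(X)$. Part (b) holds whenever their model is correct at every date. It also holds in finite-horizon Gaussian markets whose log valuations have variance at most $\sigma^2$.

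**PROPOSITION 1.**

*(a) Let $\theta(p)$ be $\log p$ or $p$, and let $F$ be as in Assumption 1. Suppose that $Z_t(p)=(\theta(p)-\mu_t)/\sigma_t$ for all $p>0$ while the market is open. Then $\sigma_t$ is almost surely nonincreasing. If $\lambda(\infty)=\infty$, as for the probit, then also $\mu_{t+1}\le\mu_t$ almost surely on $\{\sigma_{t+1}=\sigma_t\}$.*

*(b) Suppose the horizon is finite. Suppose the log valuations and the signals generating $(\mathcal F_t)$ are jointly Gaussian, with $\operatorname{Var}(\log V_t)\le\sigma^2$. Then Assumption 2(b) holds with $F=\Phi$.*

The proof is in appendix A. For $\delta>0$, we call a market *$\delta$-gradual* if, almost surely and for all $t$,
$$Z_{t+1}(p)\le Z_t(p)+\delta\quad\text{whenever } Z_t(p)\le z_0.\tag{2}$$
This condition does not restrict good news. A $\delta$-gradual market satisfying Assumption 2(a) has infinitely many periods.

### 3.1. Method

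For $0<\delta<\infty$, let $z_\delta$ solve
$$\frac{F(z+\delta)-F(z)}{f(z)}=\frac{1-e^{-\sigma\delta}}{\sigma}.\tag{3}$$
At $\delta=\infty$, this is the first-order condition for the best constant price. That price earns $c_\infty e^{\mu_0}$, where $c_\infty=\max_x e^{\sigma x}(1-F(x))$.

For $0\le\delta<\infty$, write $z=z_\delta$ and define
$$\ell=\frac{\sigma}{f(z)+\sigma F(z)},\qquad \kappa=1-\ell F(z),\qquad c_\delta=\kappa e^{\sigma z},\tag{4}$$
$$\Delta(x)=\kappa e^{-\sigma x}+\ell F(z+x)-1,\qquad \omega(x)=\max\{-\Delta(x),0\}.\tag{5}$$
We extend $\omega$ to $\pm\infty$ by its limits.

**LEMMA 1.** *Under Assumption 1, equation (3) has a unique root, which lies in $(z_0-\delta,z_0)$. For $0\le\delta<\infty$, we have $0<\ell<1$, $c_\delta>c_\infty$, $\Delta>0$ on $(-\infty,0)$, and $\Delta\ge0$ on $[0,\delta]$. Moreover, $c_\delta\to c_0$ as $\delta\to0$ and $c_\delta\to c_\infty$ as $\delta\to\infty$.*

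The proof is in appendix B.

**Algorithm 1 (Repricing with tolerance $\delta$)**

1. Compute $z_\delta$ and $\ell$.
2. At each time $t$, post the largest maximizer $p_t$ of
$$v_t=\max\big\{\,p\,(1-\ell G_t(p)):\ p\ge0,\ G_t(p)\le F(z_\delta)\,\big\}.\tag{6}$$

The maximum exists because $G_t$ is nondecreasing, left-continuous and tends to one. The objective equals $pD_t(p)+(1-\ell)pG_t(p)$, so $1-\ell$ acts as a salvage share.

If $Z_t(p)=(\log p-\mu_t)/\sigma$, then $\Delta>0$ on $(-\infty,0)$ gives
$$p_t=e^{\mu_t+\sigma z_\delta},\qquad v_t=c_\delta e^{\mu_t}.\tag{7}$$

### 3.2. Revenue guarantee and optimality

Let $\mathrm{Rev}_\delta$ be the expected revenue of Algorithm 1. Put $x_{t+1}=Z_{t+1}(p_t)-z_\delta$.

**THEOREM 1 (Guarantee).** *Under Assumptions 1 and 2, for every $0\le\delta<\infty$,*
$$\mathrm{Rev}_\delta\ \ge\ c_\delta e^{\mu_0}-\mathbb E\sum_{t\ge0}U_{t+1}\,p_t\,\omega(x_{t+1}).\tag{8}$$

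*(a) If the market is $\delta$-gradual, the penalty is zero.*

*(b) If the horizon is $H$ and (2) holds for $t\le H-2$, the penalty is $(1-\ell)\,\mathbb E[U_Hp_{H-1}]$.*

*Without Assumption 2(a), the same statements hold with $v_0$ in place of $c_\delta e^{\mu_0}$.*

**THEOREM 2 (Maximin revenue).** *Let Assumption 1 hold, and fix $\mu_0$ and $0<\delta<\infty$. Let $\mathcal M_\delta$ be the class of $\delta$-gradual markets satisfying Assumption 2. Then*
$$\inf_{\mathcal M_\delta}\mathrm{Rev}_\delta\ =\ \inf_{\mathcal M_\delta}\mathrm{OPT}\ =\ c_\delta e^{\mu_0}.$$
*Both infima are approached by markets in which $Z_t(p)=(\log p-\mu_t)/\sigma$ for all $t$ and $\mu_t$ is a random walk.*

The proofs are in appendices C and D. No rule, deterministic or randomized, therefore has a better guarantee than Algorithm 1. The worst markets drift down slowly and occasionally fall by the full amount $\delta$.

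Slow movement alone does not make repricing valuable. The gain also comes from the sensitivity of the later curves.

**PROPOSITION 2.** *For any opening curve $D_0$ and any $r\in(0,1)$, there is a market with independent valuations in which $D_t(p)=r^tD_0(p)$ for $p>0$ and $\mathrm{OPT}=\sup_p pD_0(p)$.*

The proof is in appendix D.

## 4. Revenue management with probit curves

### 4.1. Log prices

For the probit, $z_0=\sigma$ and
$$c_0=\frac{e^{\sigma^2}\phi(\sigma)}{\phi(\sigma)+\sigma\Phi(\sigma)}.$$
Theorem 2 makes $c_0e^{\mu_0}$ the limiting floor on optimal revenue as $\delta\to0$. In two important cases it is also a ceiling.

**THEOREM 3.** *Let Assumptions 1 and 2(a) hold, and let $Z_t(p)=(\log p-\mu_t)/\sigma_t$ while the market is open. Suppose that either*

*(i) the valuations are independent and generate the filtration, or*

*(ii) $F=\Phi$ and $\sigma_t=\sigma$ for all $t$, with no independence assumption.*

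*Then $\mathrm{OPT}\le c_0e^{\mu_0}$. If, in addition, $F=\Phi$ and the market is $\delta$-gradual, then*
$$\mathrm{Rev}_\delta\ge e^{-\delta^2/18}\,\mathrm{OPT}.$$

The factor exceeds 0.94 at $\delta=1$ and 0.98 at $\delta=1/2$. When no bound on the falls is available, as with Gaussian revisions, the penalty is at most cubic.

**COROLLARY 1.** *Under Assumption 2 with $F=\Phi$,*
$$\mathrm{Rev}_0\ge c_0e^{\mu_0}-\mathbb E\sum_{t\ge0}U_{t+1}\,v_t\min\Big\{1,\frac{\sigma (x_{t+1}^+)^3}{6}\Big\}.$$

Both results are proved in appendix E. Table 1 evaluates (3) and (4) numerically. At $\tau=-2$ and $\delta=1$, the guaranteed gain is 17.7%. This holds although the sale probability at the posted price may drop from 43% to 12% in a single period.

| $\tau=-1/\sigma$ | $\delta\to0$ | $\delta=1$ | $\delta=2$ | Constant price |
|---|---|---|---|---|
| $-4$ | 16.9% (0.40) | 15.4% (0.53) | 12.3% (0.64) | 0% (0.87) |
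| $-2$ | 20.3% (0.31) | 17.7% (0.43) | 12.4% (0.53) | 0% (0.70) |
| $-1$ | 17.7% (0.16) | 13.9% (0.24) | 7.4% (0.31) | 0% (0.38) |

Table 1: Guaranteed gain $c_\delta/c_\infty-1$ for the probit. The eventual-sale probability at the opening price is in parentheses.

### 4.2. Prices in levels

Alley et al. state their static pricing problem with the price itself as the treatment. To cover that specification, let $m=\Phi/\phi$, and for $z>0$ define
$$y(z)=\int_z^\infty\frac{m''(s)}{s\,m'(s)^2}\,ds,\qquad \alpha(z)=y(z)-z+\frac{m(z)}{m'(z)}.$$
The function $\alpha$ is a decreasing bijection from $(0,\infty)$ to $\mathbb R$. Put $\zeta=\alpha^{-1}$ and $w=y\circ\zeta$. Neither function depends on the ticket.

**THEOREM 4.** *Suppose $G_t(p)=\Phi((p-\mu_t)/\sigma_t)$ for $p>0$ while the market is open. Put $a_t=\mu_t/\sigma_t$, post $p_t=\mu_t+\sigma_t\zeta(a_t)$, and let $u_{t+1}=Z_{t+1}(p_t)-Z_t(p_t)$. The expected revenue is at least*
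$$\sigma_0w(a_0)-\mathbb E\sum_{t\ \mathrm{open}}U_{t+1}\,\sigma_t\min\Big\{w(a_t),\frac{w'(a_t)(u_{t+1}^+)^3}{6}\Big\}.$$
*If $\sigma_t$ is constant, then $\mathrm{OPT}\le\sigma_0w(a_0)$. For every opening curve of this form, there are markets with constant $\sigma_t$ and arbitrarily small penalty.*

The proof is in appendix F.

## 5. Conclusions and Discussions

For one ticket in a gradually moving market whose price sensitivity does not weaken, correct eventual-sale curves determine the maximin repricing rule and its revenue. A model of the market's dynamics may help in particular markets, but it cannot improve the worst case.

We have proved exact optimality at $\delta>0$ only for opening curves as in Assumption 2(a). For other opening curves, Theorem 1 gives a lower bound. For prices in levels, sharpness is established only as the moves become small. We have not treated estimation error or several tickets, and the rule has not been tested on market data.

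## References

Acciaio B, Beiglböck M, Penkner F, Schachermayer W, Temme J (2013) A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability* 23(4):1494–1505.

Alley M, Biggs M, Hariss R, Herrmann C, Li M, Perakis G (2023) Pricing for heterogeneous products: Analytics for ticket reselling. *Manufacturing & Service Operations Management* 25(2). Equation and footnote numbers refer to the working paper.

Björk T, Christensen BJ (1999) Interest rate dynamics and consistent forward rate curves. *Mathematical Finance* 9(4):323–348.

Borell C (1975) The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30:207–216.

Chen Y, Farias VF (2013) Simple policies for dynamic pricing with imperfect forecasts. *Operations Research* 61(3):612–624.

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40(8):999–1020.

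Hobson DG (1998) Robust hedging of the lookback option. *Finance and Stochastics* 2:329–347.

Jiang J (2023) Constant approximation for network revenue management with Markovian-correlated customer arrivals. arXiv:2305.05829.

Kleer P, Noordenbos D (2025) Bayesian optimal stopping with maximum value knowledge. arXiv:2507.03497.

Kleer P, van Leeuwaarden J (2022) Optimal stopping theory for a distributionally robust seller. arXiv:2206.02477.

Ma W, Simchi-Levi D, Zhao J (2021) Dynamic pricing (and assortment) under a static calendar. *Management Science* 67(4):2292–2313.

McAfee RP, te Velde V (2008) Dynamic pricing with constant demand elasticity. *Production and Operations Management* 17(4):432–438.

Sweeting A (2012) Dynamic pricing behavior in perishable goods markets: Evidence from secondary markets for Major League Baseball tickets. *Journal of Political Economy* 120(6):1133–1172.

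## Appendix A: Proof of Proposition 1

Throughout the appendices we use two standard consequences of Assumption 1. For $s>0$, the ratio $f(x+s)/f(x)$ is strictly decreasing in $x$, and $F(x+s)/F(x)$ is nonincreasing in $x$.

**(a)** Since $W_t\ge W_{t+1}$, we have $\mathbb E[D_{t+1}(p)/D_t(p)\mid\mathcal F_t]\le1$ while the market is open. By Fatou's lemma, this ratio tends to infinity as $p\to\infty$ only on a null set.

Where $\lambda(x)>0$,
$$\frac{1-F(x)}{f(x)}=\int_0^\infty\frac{f(x+s)}{f(x)}\,ds\le\frac1{\lambda(x)}.$$
Hence, for large $p$ with $Z_{t+1}(p)\le Z_t(p)$,
$$\frac{D_{t+1}(p)}{D_t(p)}\ge\exp\big\{\lambda(Z_{t+1}(p))\,[Z_t(p)-Z_{t+1}(p)]\big\}.$$
If $\sigma_{t+1}>\sigma_t$, the bracket tends to infinity. If $\sigma_{t+1}=\sigma_t$ and $\mu_{t+1}>\mu_t$, it is a positive constant, and the exponent diverges when $\lambda(\infty)=\infty$. This proves both claims.

**(b)** Let $t<H$. Given $\mathcal F_t$, the remaining log valuations are Gaussian with variances at most $\sigma^2$. Their maximum is therefore a $\sigma$-Lipschitz function of a standard Gaussian vector.

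The Gaussian isoperimetric inequality (Borell 1975) states that the $r$-neighbourhood of a set of standard Gaussian measure $\Phi(z)$ has measure at least $\Phi(z+r)$. The $r$-neighbourhood of $\{W_t<p\}$ lies in $\{W_t<pe^{\sigma r}\}$, which gives Assumption 2(b). For $t\ge H$ the assumption is trivial. ∎

## Appendix B: Proof of Lemma 1

The function $q(x)=e^{\sigma x}f(x)$ increases strictly up to $z_0$ and decreases strictly afterwards. Equation (3) says that $\Gamma_\delta(z)=0$, where
$$\Gamma_\delta(z)=\int_0^\delta\Big[\frac{f(z+x)}{f(z)}-e^{-\sigma x}\Big]dx=\int_0^\delta e^{-\sigma x}\Big[\frac{q(z+x)}{q(z)}-1\Big]dx.$$
This function is continuous and strictly decreasing, and $\Gamma_\delta(z_0-\delta)>0>\Gamma_\delta(z_0)$. This proves the first claim.

Write $z=z_\delta$ and $c=c_\delta$. From (4), $\ell f(z)=\sigma\kappa$. Hence $\Delta(0)=0$ and
$$\Delta'(x)=\ell\big[f(z+x)-f(z)e^{-\sigma x}\big],\tag{9}$$
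which has the sign of $q(z+x)-q(z)$. It is negative for $x<0$, so $\Delta>0$ there.

If $\delta>0$, then $\Delta'$ is positive just to the right of zero and changes sign at most once afterwards. Also $\Delta(\delta)=\ell f(z)\Gamma_\delta(z)=0$. Thus $\Delta\ge0$ on $[0,\delta]$ and $\Delta'(\delta)<0$.

Define
$$\psi(x)=\frac{1-ce^{-\sigma x}}{F(x)},\qquad K(x)=\frac{e^{\sigma x}f(x)}{f(x)+\sigma F(x)}.$$
Then $c=K(z)$ and $\Delta(x-z)=F(x)(\ell-\psi(x))$. Differentiation gives
$$F^2\psi'=e^{-\sigma x}(f+\sigma F)(c-K),\qquad (\log K)'=\frac{\sigma F}{f+\sigma F}\,(\sigma-\lambda).\tag{10}$$
So $K$ increases strictly up to $z_0$ and decreases strictly afterwards.

If $\delta=0$, then $c=\max K$, and $\psi$ is strictly increasing on $\mathbb R$. If $\delta>0$, then $\Delta(\delta)=0$ and $\Delta'(\delta)<0$ give $\psi'(z+\delta)>0$. Hence $K(z+\delta)<c$, and $K$ stays below $c$ afterwards because $z+\delta>z_0$. In both cases,
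$$\psi\le\ell\ \text{ on }(-\infty,z+\delta],\qquad \psi\text{ increases strictly from }\ell\text{ to }1\text{ on }[z+\delta,\infty).\tag{11}$$

Thus $\ell<1$. Also $\psi<1$, which says that $e^{\sigma x}(1-F(x))<c$ for every $x$. The left side vanishes at $\pm\infty$ because $q$ is integrable. It therefore attains its maximum at some $z_\infty$, and $c_\infty<c$.

As $\delta\to0$, we have $z_\delta\to z_0$. As $\delta\to\infty$, $\Gamma_\delta$ converges pointwise to the strictly decreasing function $(1-F)/f-1/\sigma$, whose root is $z_\infty$. Hence $z_\delta\to z_\infty$. Both limits of $c_\delta$ follow, since $K$ is continuous and $K(z_\infty)=c_\infty$. ∎

## Appendix C: Proof of Theorem 1

We first prove the pathwise inequality
$$v_{t+1}+p_t\,\omega(x_{t+1})\ge p_t\big(1-\ell G_{t+1}(p_t)\big).\tag{12}$$
It is trivial if $p_t=0$. Otherwise write $x=x_{t+1}$ and consider three cases.

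- If $x\le0$, then $p_t$ is feasible in (6) at time $t+1$, which gives (12).
- If $0<x<\infty$, Assumption 2(b) gives $Z_{t+1}(p_te^{-\sigma x})\le z_\delta$. This lower price is feasible, so $v_{t+1}\ge\kappa p_te^{-\sigma x}$. Now (12) follows from (5).
- If $x=\infty$, then (12) follows from $v_{t+1}\ge0$ and $\omega(\infty)=1-\ell$.

Combining (12) with (1) gives
$$\mathbb E\Big[p_t\mathbf 1\{V_{t+1}\ge p_t\}+\mathbf 1\{V_{t+1}<p_t\}\big(v_{t+1}+p_t\omega(x_{t+1})\big)\,\Big|\,\mathcal F_t\Big]\ge p_t-\ell p_tG_t(p_t)=v_t.$$
Multiply by $U_t$, take expectations and iterate. For every $n$,
$$v_0\le\mathrm{Rev}_\delta+\mathbb E[U_nv_n]+\mathbb E\sum_{t<n}U_{t+1}p_t\,\omega(x_{t+1}).$$
Feasibility and Markov's inequality give
$$v_n\le p_n\le\frac{\mathbb E[W_n\mid\mathcal F_n]}{1-F(z_\delta)}.$$
Since $\mathbb EW_n\to0$ by dominated convergence, the middle term tends to zero. Equation (7) at $t=0$ then gives (8).

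Whenever (2) holds at $t$, we have $x_{t+1}\le\delta$, so $\omega(x_{t+1})=0$ by Lemma 1. This proves (a). In (b), $p_t=0$ for $t\ge H$. Only the term $t=H-1$ remains, and there $\omega(\infty)=1-\ell$. ∎

## Appendix D: Proofs of Theorem 2 and Proposition 2

We use the standard verification argument. Suppose $J_t\ge0$ is adapted and, for every $\mathcal F_t$-measurable $p>0$,
$$\mathbb E\big[\mathbf 1\{V_{t+1}<p\}(p-J_{t+1})\mid\mathcal F_t\big]\ge p-J_t.\tag{13}$$
Under any policy, revenue collected by time $t$ plus $U_tJ_t$ is then a nonnegative supermartingale. Hence $\mathrm{OPT}\le J_0$. Independent randomization by the seller does not affect the argument.

**Proof of Theorem 2.** Write $z=z_\delta$ and $c=c_\delta$. By Theorem 1, it suffices to find, for each $c'>c$, a market in $\mathcal M_\delta$ with $\mathrm{OPT}\le c'e^{\mu_0}$.

*Step 1: A family of markets.* Let $S$ be a random variable in $[0,\delta]$ with $\mathbb ES>0$. The function $A(x)=F(x)/\mathbb EF(x+S)$ is continuous and nondecreasing, with limit one. Let $\xi\in[-\infty,\infty)$ satisfy $P(\xi<x)=A(x)$.

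Take mutually independent copies $S_t$ and $\xi_t$, let them generate the filtration, and set
$$\mu_{t+1}=\mu_t-\sigma S_{t+1},\qquad V_{t+1}=e^{\mu_t+\sigma\xi_{t+1}}.$$
By the definition of $A$, the functions $\tilde G_t(p)=F((\log p-\mu_t)/\sigma)$ satisfy (1). Iterating and using $\mu_n\to-\infty$ gives
$$\tilde G_t(p)=P(V_s<p\text{ for all }s>t\mid\mathcal F_t).$$
The expectation of this quantity tends to one for each $p>0$, so $W_t\to0$ almost surely. A positive supremum $W_t$ is then attained, so $G_t=\tilde G_t$. Also $\mathbb EW_0=e^{\mu_0}\int q<\infty$. The market belongs to $\mathcal M_\delta$.

For $J_t=c'e^{\mu_t}$ and $p=e^{\mu_t+\sigma x}$, condition (13) becomes
$$\big(\mathbb EF(x+S)-F(x)\big)(e^{\sigma x}-c')\le c'\big(1-\mathbb Ee^{-\sigma S}\big)F(x).\tag{14}$$

*Step 2: Balancing drift and falls.* Define
$$\gamma=\frac{e^{-\sigma\delta}-f(z+\delta)/f(z)}{\sigma-\lambda(z)}.$$
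The numerator is positive by (9), since $\Delta'(\delta)<0$. The denominator is positive since $z<z_0$. Put
$$N(x)=\gamma f(x)+F(x+\delta)-F(x),\qquad \beta=\gamma\sigma+1-e^{-\sigma\delta}.$$
We claim that
$$N(x)(e^{\sigma x}-c)\le c\beta F(x)\quad\text{for all }x.\tag{15}$$

First,
$$\frac{(e^{\sigma x}N(x))'}{e^{\sigma x}f(x)}=\gamma(\sigma-\lambda(x))+\frac{f(x+\delta)}{f(x)}-1+\sigma\,\frac{F(x+\delta)-F(x)}{f(x)}.$$
The right side is strictly decreasing. By (3) and the choice of $\gamma$, it vanishes at $z$. Thus $z$ maximizes $e^{\sigma x}N(x)$. For $x\le z+\delta$, (11) now gives
$$\frac{N(x)(e^{\sigma x}-c)}{F(x)}=e^{\sigma x}N(x)\psi(x)\le e^{\sigma z}N(z)\,\ell=c\beta.$$
The last equality uses (3) and $\ell f(z)=\sigma\kappa$.

For $x>z+\delta$, we use the identity
$$c\beta F(x)-N(x)(e^{\sigma x}-c)=e^{\sigma x}F(x)\Big[\gamma F(x)\psi'(x)+F(x+\delta)\big(\psi(x+\delta)-\psi(x)\big)\Big].$$
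Both terms in the bracket are nonnegative by (11). This proves (15).

*Step 3: Choosing $S$.* For small $\eta>0$, let $S=\delta$ with probability $\eta$, and $S=\gamma\eta$ otherwise. Then $1-\mathbb Ee^{-\sigma S}=\eta\beta_\eta$, where $\beta_\eta\to\beta$ as $\eta\to0$.

Inequality (14) is trivial if $x\le x_*=\sigma^{-1}\log c'$. Put
$$k_\eta=\max_{0\le s\le\gamma\eta}\frac{f(x_*+s)}{f(x_*)},$$
so that $k_\eta\ge1$ and $k_\eta\to1$. For $x>x_*$, log-concavity gives $\mathbb EF(x+S)-F(x)\le\eta k_\eta N(x)$.

By (15), the left side of (14) is then at most $\eta k_\eta c\beta F(x)$. For small $\eta$ we have $k_\eta c\beta\le c'\beta_\eta$, so (14) holds for all $x$. ∎

**Proof of Proposition 2.** Put $G_t=1-r^tD_0$ on $(0,\infty)$. The ratio $G_t/G_{t+1}$ is nondecreasing and left-continuous, with limit one. Choose independent $V_{t+1}$ with $P(V_{t+1}<p)=G_t(p)/G_{t+1}(p)$. The product of these ratios telescopes, so, as in Step 1, the market has curves $G_t$.

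Let $R=\sup_p pD_0(p)$ and $J_t=r^tR$. Condition (13) reads $(p-J_{t+1})G_t(p)\ge(p-J_t)G_{t+1}(p)$. The difference between the two sides is $(r^t-r^{t+1})(R-pD_0(p))\ge0$. Hence $\mathrm{OPT}\le R$, and constant prices give the reverse inequality. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

In case (i), $G_t\le G_{t+1}$. The two scores are therefore ordered affine functions of $\log p$ on all of $\mathbb R$. This forces $\sigma_{t+1}=\sigma_t$ and $\mu_{t+1}\le\mu_t$. In case (ii), Proposition 1(a) gives the same conclusion. In both cases $Z_{t+1}\ge Z_t$, including when the market closes.

Let $J_t=c_0e^{\mu_t}$ while the market is open, and $J_t=0$ afterwards. Take $\psi$ with $c=c_0$ and set $\psi(\infty)=1$. Then
$$p-J_t=p\,\psi(Z_t(p))\,G_t(p).$$
By appendix B, this $\psi$ is increasing. Hence $p-J_{t+1}\ge p\,\psi(Z_t(p))\,G_{t+1}(p)$, and (1) yields (13). So $\mathrm{OPT}\le c_0e^{\mu_0}$.

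Now let $F=\Phi$ and $d=\sigma-z_\delta>0$. Equation (3) and $e^u-1\ge u$ give
$$0=\int_0^\delta e^{-\sigma x}\big(e^{xd-x^2/2}-1\big)\,dx\ge\int_0^\delta xe^{-\sigma x}\Big(d-\frac x2\Big)\,dx.$$
Thus $2d$ is at most the mean of the density proportional to $xe^{-\sigma x}$ on $[0,\delta]$. Removing the decreasing factor $e^{-\sigma x}$ raises that mean to $2\delta/3$. Therefore $d\le\delta/3$, and (10) gives
$$\log\frac{c_0}{c_\delta}\le\int_{\sigma-d}^{\sigma}(\sigma-x)\,dx\le\frac{\delta^2}{18}.$$
Theorem 1(a) completes the proof of Theorem 3.

For the corollary, take $\delta=0$. Then (9) becomes $-\Delta'(x)=\sigma\kappa e^{-\sigma x}(1-e^{-x^2/2})$. For $x\ge0$ this is at most $\sigma\kappa x^2/2$, so $\omega(x)\le\sigma\kappa(x^+)^3/6$. Also $\omega\le\kappa$ by (5), and $\kappa p_t\le v_t$ by (6). Substituting these bounds into (8) proves the corollary. ∎

## Appendix F: Proof of Theorem 4

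*Properties of $w$.* The function $m(z)=\int_0^\infty e^{zs-s^2/2}ds$ is increasing and convex. It satisfies $m'=1+zm$ and $m''=m+zm'$. For $z>0$, it follows that
$$0<y(z)\le\frac1{z\,m'(z)},\qquad \alpha'(z)=-\frac{m''(z)}{z\,m'(z)}=-1-\frac{m(z)}{z\,m'(z)}.$$
Hence $\alpha$ is a decreasing bijection onto $\mathbb R$, and $-1<\zeta'<0$. The chain rule gives
$$w'=\frac1{m'(\zeta)}\in(0,1),\qquad w''=\zeta w',\qquad w(-\infty)=0.\tag{16}$$

Put $\pi(a)=a+\zeta(a)$. This function is increasing, and $\pi=w+m(\zeta)/m'(\zeta)>0$. By the bound on $y$,
$$\pi w'-w=\frac{m(\zeta)}{m'(\zeta)}\Big(\frac1{m'(\zeta)}-\zeta w\Big)\ge0.\tag{17}$$

The convex function $m$ lies above its tangent at $\zeta(a)$. This says that $m(s)w'(a)\ge a+s-w(a)$ for all real $a$ and $s$. Consequently, for each $b$,
$$\chi_b(s)=\frac{b-w(b-s)}{\Phi(s)}\quad\text{is nondecreasing in }s,\ \text{with limit }b.\tag{18}$$

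*One period.* Drop the time index and put
$$z=\zeta(a),\qquad p=\sigma\pi(a),\qquad v=\sigma w(a),\qquad \Psi=\frac{p-v}{\Phi(z)}=\frac{\sigma w'(a)}{\phi(z)}.$$
Let $\tilde\sigma$ and $\tilde v$ be the next period's values, with $\tilde v=0$ if the market closes. The next score at $p$ is $z+u$. We claim that
$$\tilde v\ge p-\Psi\Phi(z+u)-\min\{v,\ \sigma w'(a)(u^+)^3/6\}.\tag{19}$$

For $0\le u\le\infty$ we have $p-\Psi\Phi(z+u)\le v$. This handles the first entry of the minimum, and also closure. Otherwise, Proposition 1(a) gives $b=p/\tilde\sigma\ge\pi(a)$, and $\tilde v=p\,w(b-z-u)/b$.

Suppose $0\le u<\infty$. For any $b\ge\pi(a)$, put $\tilde a=b-z-u$. Then $b\ge\pi(\tilde a)$:

- If $\tilde a\le a$, this holds because $\pi$ is increasing.
- If $\tilde a>a$, it holds because $\zeta(\tilde a)<z\le z+u$.

By (17), $w(b-z-u)/b$ is therefore nondecreasing in $b\ge\pi(a)$. So $\tilde v\ge\sigma w(a-u)$.

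By (16), $w'(a-r)\le w'(a)e^{-zr}$ for $r\ge0$. Also $\Psi\phi(z+r)=\sigma w'(a)e^{-zr-r^2/2}$. Since $z>0$,
$$\sigma w(a-u)+\Psi\Phi(z+u)-p\ \ge\ -\sigma w'(a)\int_0^ue^{-zr}\big(1-e^{-r^2/2}\big)dr\ \ge\ -\frac{\sigma w'(a)u^3}{6}.$$

Suppose $u<0$. By (18) and the case $u=0$,
$$\frac{p-\tilde v}{\Phi(z+u)}=\tilde\sigma\chi_b(z+u)\le\tilde\sigma\chi_b(z)\le\Psi.$$
This completes the proof of (19).

*Summation.* Since $p-\Psi\Phi(z)=v$, we can combine (19) with (1) and iterate as in appendix C. It remains to bound the terminal term.

For $a\ge-1$, we have $w'(a)\le1\le7\Phi(a)$. For $a<-1$, we have $\zeta(a)>|a|$, so
$$w'(a)\le\frac1{m'(|a|)}\le\frac{2\phi(a)}{|a|}\le4\Phi(a).$$
The last step is the Mills bound $\Phi(-x)\ge x\phi(x)/(1+x^2)$ for $x>0$. Integrating gives $\sigma_nw(a_n)\le7\,\mathbb E[W_n\mid\mathcal F_n]$, whose expectation tends to zero. This proves the guarantee.

*Sharpness.* If $\sigma_t=\sigma$ is constant, Proposition 1(a) gives $Z_{t+1}\ge Z_t$. Take $J_t=\sigma w(a_t)$, with $J_t=0$ after closure. Then $p-J_t=\sigma\chi_{p/\sigma}(Z_t(p))G_t(p)$. As in appendix E, (18) and (1) yield (13), so $\mathrm{OPT}\le\sigma w(a_0)$.

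Finally, use the construction in Step 1 of appendix D with a constant step $S=s$ and with $V_{t+1}=(\mu_t+\sigma\xi_{t+1})^+$. Its curves have the required form, and $u_{t+1}=s$. Since $w'$ is increasing and less than one, the penalty is at most
$$\frac{\sigma s^3}{6}\sum_{t\ge0}w'(a_0-ts)\le\frac{\sigma s^2}{6}\big(s+w(a_0)\big).$$
This tends to zero with $s$. ∎
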